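\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\def\ex{\mathrm{E}\,}
\def\var{\mathrm{Var}\,}
\def\I{\mathbf{1}}
\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}

\begin{document}

\title{When Is Poissonization Allowed\\ for Grouped Cell Counts?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cells of a multinomial sample of size $n$ are divided into groups of sizes $M_1,\dots,M_m$, and the counts are recorded up to their order within each group. We determine all groupings for which this experiment is asymptotically equivalent to its Poisson version, uniformly in the cell probabilities. The necessary and sufficient condition is $\sum_j\min(M_j,\log n)=o(n)$. For a large number of rare events the critical group size is therefore $\log n$. If the expected counts are bounded away from zero, the condition becomes $m=o(n)$. Away from the critical range we also find the Le Cam distance up to a factor $(\log n)^{1/6}$.
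\end{abstract}

\section{The spectrum of grouped cells}\label{intro}

Suppose that $X=(X_1,\dots,X_M)$, $M\ge2$, has a mult$(n,p)$ distribution. The \emph{structural distribution function} $F_M$ is the empirical distribution function of $Mp_1,\dots,Mp_M$. Its estimation when $M/n$ does not vanish has been studied by Khmaladze (1988), Klaassen and Mnatsakanov (2000), and Van Es, Klaassen and Mnatsakanov (2002). The last paper replaces $X$ by a vector $Y$ of independent Poisson counts with means $\theta_i=np_i$, and checks for one estimator at a time that this does no harm. We ask when it does no harm for all procedures at once.

Divide the cells into $m$ groups of sizes $M_1,\dots,M_m$, all of which may depend on $n$. The \emph{spectrum} $\Phi(X)$ lists, for each group and each $y\ge0$, how many cells of the group have count $y$. For $m=1$ it amounts to the natural estimator of $F_M$, and for $m=M$ it is $X$ itself. The grouped cells estimator of the papers above is a function of it.

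For $0\le a\le1$ let $\Theta_a$ be the set of all $p$ with $np_i\ge a$ for every $i$, so that $\Theta_0$ is the whole simplex. Let $\mu_k$ be the law of the spectrum of a mult$(k,p)$ vector. With $\pi_k=e^{-n}n^k/k!$ the law of $\Phi(Y)$ is $\mu=\sum_k\pi_k\mu_k$. The Le Cam distance between the two experiments is
\[
\Delta_n(a)=\tfrac12\max\Big\{\inf_K\sup_{p\in\Theta_a}\|\mu_nK-\mu\|,\ \inf_K\sup_{p\in\Theta_a}\|\mu K-\mu_n\|\Big\},
\]
where $K$ runs through the Markov kernels and $\|\cdot\|$ is the $\ell_1$ norm. For any loss with values in $[0,1]$, each risk function in one experiment is matched within $\Delta_n(a)$ in the other.

Many losses are unchanged when $p$ is permuted within groups, as in all inference about $F_M$, the entropy or the number of species. Averaging over these permutations then turns any rule into a rule based on the spectrum, without increasing its maximal risk. So the minimax risks for $X$ and for $Y$, over any invariant subset of $\Theta_a$, differ by at most $\Delta_n(a)$.

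Our results are expressed through the function
\[
D(t)=\sum_{j=1}^m\min(M_j,t).
\]
The main one, Theorem \ref{main}, states that for every sequence of groupings
\begin{equation}\label{criterion}
\Delta_n(0)\to0\quad\Longleftrightarrow\quad D(\log n)/n\to0 .
\end{equation}
If $n/M$ has a positive finite limit, this says that all but a vanishing fraction of the cells must lie in groups of size much larger than $\log n$. For fixed $a>0$ the criterion is $m/n\to0$. We also obtain rates. For instance, with a single group $\Delta_n(0)=O(n^{-1/3})$ uniformly in $M$, and the exponent is optimal.

Poissonization is tied to the information contained in additional observations, a subject studied under dimension conditions by Le Cam (1974) and Mammen (1986); see also Wiklund (2020). Low and Zhou (2007) give sharp smoothness conditions for Poissonization in density estimation. For labelled counts, Axelrod et al.\ (2020, 2022) show that of the order $n/\sqrt M$ observations can be added to a sample, and no more. Poissonization calls for $\sqrt n$ of them, so their positive result covers $M=o(n)$, which is the case excluded above. For one group, an effective dimension $n^{1/3}$ is known, up to logarithms, in compression and prediction; see Acharya et al.\ (2013), Orlitsky and Suresh (2015) and Han et al.\ (2025). Those papers do not compare the two sampling experiments.

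Section \ref{example} shows by an example how Poissonization can fail. In Section \ref{rule} we construct a rule that adds an observation to a spectrum. Section \ref{techniques} contains three general propositions. The theorems are stated and proved in Section \ref{equivalence}, and Section \ref{discussion} comments on them.

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. The letter $c$ denotes positive absolute constants. Further, $P_\theta(y)=e^{-\theta}\theta^y/y!$, $P_i=P_{\theta_i}$, $N=\sum_iY_i$, $e_i$ is the $i$th unit vector, and $\|\cdot\|_q$ is the $L_q$ norm of a random variable. Note that $D(t)$ is nondecreasing and $D(t)/t$ is nonincreasing.

\section{An example}\label{example}

Let $m=M=2n$ and let $p$ be uniform on a randomly chosen set of $n$ cells. The task is to name at least $(1-e^{-1})n+\frac12\sqrt n$ cells, all of positive probability. A guess of $s$ unoccupied cells is right with probability at most $2^{-s}$. In the limit, then, one succeeds only if enough cells are occupied. The number of occupied cells is asymptotically normal with mean $(1-e^{-1})n$. Its asymptotic variance is $(e^{-1}-2e^{-2})n$ for $X$ and $(e^{-1}-e^{-2})n$ for $Y$. So the best probability of success tends to about $0.054$ for $X$ and $0.150$ for $Y$. The number of occupied cells is used in a similar way by Axelrod et al.\ (2020).

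In a group of $l$ cells one can report an extra occupied cell without naming it. This is still a gamble, for all unoccupied cells of the group may have probability zero. We shall see that the likelihood ratio against that possibility never exceeds $e^{l}$. Imitating $Y$ takes about $\sqrt n$ such gambles, which accounts for the logarithm in (\ref{criterion}).

\section{Adding an observation to a spectrum}\label{rule}

We assign a nonnegative \emph{rate} to each way of raising one count by one. The ideal rate for cell $i$ is the unknown $\theta_i$. Fix a number $t$ exceeding a large absolute constant and put
\[
T=t^2,\qquad \bar a=\max(a,1/n),\qquad L=1+\log(1/\bar a).
\]
Call group $j$ \emph{large} if $M_j>t+L\sqrt t$, and \emph{small} otherwise. In a small group a cell with count $y$ gets rate $y$.

Give each cell of each large group one of two colours by tossing a fair coin. The cells of one colour in one group form a \emph{class}, and the remaining cells of that group form its \emph{twin}.

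Within a class the rate depends on the size of the count. Define
\[
y_0=\lceil T^{1/24}\rceil,\quad \Lambda_k=(T/y_k)^{1/96},\quad h_k=\lceil\sqrt{y_k}/\Lambda_k^2\rceil,\quad y_{k+1}=y_k+h_k,
\]
and let $k_*$ be the last index with $y_{k_*}<T$. Let $\chi_0,\chi_1,\dots,\chi_{k_*},\chi_\infty$ be the piecewise linear partition of unity with knots $y_0,\dots,y_{k_*+1}$. Thus $\chi_0=1$ up to $y_0$, $\chi_k$ is the hat function with peak at $y_k$, and $\chi_\infty=1$ from $y_{k_*+1}$ on.

\subsection{Small counts}

Put $z=y_1\asymp T^{1/24}$ and $\tau=z^2L$. For a class $C$ let $\Phi^C_y$ be the number of its cells with count $y$, and $N_C$ the sum of its counts. For $0\le y<z$, the cells of $C$ with count $y$ together get the rate $\chi_0(y)Q_y$, where
\begin{equation}\label{GT}
Q_y=\big((y+1)\Phi^C_{y+1}-\tau-N_C/T^2\big)_+\ \I_{[\Phi^C_y>0]} .
\end{equation}
This is the Good--Turing estimate (Good, 1953), lowered by a safety margin against the gamble of Section \ref{example}.

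\subsection{Larger counts}

Let $r=52$. For $1\le k\le k_*$ let the \emph{window} $B_k$ consist of $r$ consecutive blocks of $h_k$ integers, starting at $y_k-h_k$, and let
\[
J_k=[\,y_k-\Lambda_k\sqrt{y_k},\ y_k+\Lambda_k\sqrt{y_k}\,].
\]
Both sets lie in $[y_k/2,2y_k]$. We have $\Lambda_k\ge1$, $h_{k-1}\le h_k$ and $h_{k-1}\asymp h_k\asymp\sqrt{y_k}/\Lambda_k^2$. Hence each integer lies in boundedly many windows, and
\begin{equation}\label{windows}
\sum_{k=1}^{k_*}\Lambda_k^8\lesssim\sum_{1\le y\le2T}y^{-1/2}(T/y)^{10/96}\lesssim t .
\end{equation}

Given a class and an index $k$, count how many cells \emph{of the twin} have their count in each of the $r$ blocks. Among the mixtures $\hat f=\int P_\theta\,d\hat G(\theta)$, with $\hat G$ a finite measure on $J_k$, choose by a fixed rule one whose $r$ block sums are nearest to these numbers in maximum norm. Put
\[
s_k(y)=(y+1)\hat f(y+1)/\hat f(y),
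\]
with $s_k\equiv y_k$ if $\hat G=0$. This is the empirical Bayes rule of Robbins (1956). It is a posterior mean, and its increment is the posterior variance divided by the posterior mean. Therefore
\begin{equation}\label{sk}
s_k(y)\in J_k,\qquad 0\le s_k(y+1)-s_k(y)\le2\Lambda_k^2 .
\end{equation}
Each cell of the class with count $y$ now gets the further rate
\[
\sum_{k=1}^{k_*}\chi_k(y)s_k(y)+\chi_\infty(y)\,y .
\]

Finally we add up the rates of all moves that lead from a spectrum $\phi$ to the same spectrum $\phi'$, and average over the colours. The result $q(\phi,\phi')$ depends neither on the labels of the cells nor on $p$.

\section{Three techniques}\label{techniques}

The first proposition converts an estimate in the Poisson model into a bound on $\Delta_n$. The second measures what is gained by forgetting labels. The third supplies lower bounds.

\subsection{From rates to kernels}

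\begin{prop}\label{depois}
Let $q(\phi,\phi')\ge0$ be rates for raising one count, not depending on $p$, and let $W(\phi)=\sum_{\phi'}q(\phi,\phi')$. Write $\Phi=\Phi(Y)$. Suppose that for all $p\in\Theta_a$ and all functions $F$ with $|F|\le1$,
\begin{equation}\label{gen}
\Big|\ex\sum_{\phi'}q(\Phi,\phi')\{F(\phi')-F(\Phi)\}-\ex\sum_i\theta_i\{F(\Phi(Y+e_i))-F(\Phi)\}\Big|\le\epsilon\sqrt n
\end{equation}
and
\begin{equation}\label{total}
\|W(\Phi)-n\|_2\le\epsilon n .
\end{equation}
Then $\Delta_n(a)\lesssim\epsilon$.
\end{prop}

\noindent{\bf Proof}
Let $K=q/W$, with an arbitrary raising move where $W=0$. Let $\rho_k$ be the measure with density $W/n$ with respect to $\mu_k$. Spectra with different totals are distinct, so (\ref{gen}) says, with $\pi_{-1}=0$, that
\[
\sum_k\big\|\pi_{k-1}\rho_{k-1}K-\pi_k\rho_k-(\pi_{k-1}-\pi_k)\mu_k\big\|\le\epsilon/\sqrt n .
\]
The $k$th measure equals $\pi_{k-1}(\rho_{k-1}K-\rho_k)+\pi_k\frac{k-n}{n}(\rho_k-\mu_k)$. The norms of the second terms add up to $n^{-2}\ex|N-n||W-n|\le\epsilon/\sqrt n$. Hence
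\begin{equation}\label{two}
\sum_k\pi_k\|\rho_kK-\rho_{k+1}\|\le2\epsilon/\sqrt n,\qquad\sum_k\pi_k\|\rho_k-\mu_k\|\le\epsilon .
\end{equation}

Deleting a random observation is a kernel that maps $\mu_k$ exactly to $\mu_{k-1}$. Let $K_{kl}$ be $K^{l-k}$ if $l\ge k$, and the deletion of $k-l$ observations otherwise. Then
\[
\|\mu_kK_{kl}-\mu_l\|\le\|\mu_k-\rho_k\|+\|\mu_l-\rho_l\|+\sum_{k\le i<l}\|\rho_iK-\rho_{i+1}\| .
\]
The ratio $P(N\le i)/\pi_i$ increases in $i$ and $P(N>i)/\pi_i$ decreases. Comparison with $i=n$ gives $P(N\le i)P(N>i)\le\pi_i/\pi_n\lesssim\sqrt n\,\pi_i$. By (\ref{two}) we get
\begin{equation}\label{avg}
\sum_{k,l}\pi_k\pi_l\|\mu_kK_{kl}-\mu_l\|\lesssim\epsilon .
\end{equation}

To pass from $\mu_n$ to $\mu$, draw $k$ from $\pi$ conditioned on $k\le n$ and, independently, $l$ from $\pi$. Delete down to $k$ and apply $K_{kl}$. To pass from $\mu$ to $\mu_n$, let $k$ be the observed total and draw $l$ from $\pi$ conditioned on $l\ge n$. Apply $K_{kl}$ and delete down to $n$. Both conditioning events have probability at least $\frac12$, so both errors are at most twice the sum in (\ref{avg}).\hfill$\Box$

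\medskip

To verify (\ref{gen}) we use the Poisson summation by parts identity; cf.\ Chen (1975). Let the $u_i(Y)$ grow at most polynomially, with $u_i=0$ if $\theta_i=0$, and put
\[
\A u=\sum_{i:\theta_i>0}\Big\{\frac{Y_i}{\theta_i}u_i(Y-e_i)-u_i(Y)\Big\}.
\]
Then, for $F$ of polynomial growth,
\begin{equation}\label{parts}
\ex\sum_iu_i(Y)\{F(Y+e_i)-F(Y)\}=\ex F(Y)\,\A u .
\end{equation}
In particular $\ex\A u=0$.

\subsection{Conditioning on the spectrum}

A sum over many cells may have a large variance while its conditional expectation given the spectrum is small. Related effects in compound decision problems are studied by Greenshtein and Ritov (2009) and Han et al.\ (2025). Our proof splits off a common uniform component, in the manner of Nummelin (1978).

\begin{prop}\label{exch}
Let $Y_i$, $i\in C$, be independent with mass functions $P_i$. Let $B_1,\dots,B_{k_*}$ be finite sets, with no point in more than $C_0$ of them. For each $k$ let $C_k\subset C$ be such that
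\[
0<\max_{B_k}P_i\le C_0\min_{B_k}P_i,\qquad i\in C_k .
\]
For $i\in C_k$ let $A_{ik}$ vanish off $B_k$ and satisfy $\sum_yA_{ik}(y)=0$ and $|A_{ik}|\le\beta_kP_i$. Put
\[
H=\sum_k\sum_{i\in C_k}\frac{A_{ik}(Y_i)}{P_i(Y_i)},\quad\nu_k=\sum_{i\in C_k}P_i(B_k),\quad b_k=|B_k|\max_y\Big|\sum_{i\in C_k}A_{ik}(y)\Big| .
\]
If $\Phi^C$ is the spectrum of $(Y_i)_{i\in C}$, then, with $0/0=0$ and a constant depending only on $C_0$,
\[
\ex\big(\ex[H\mid\Phi^C]\big)^2\lesssim\sum_k\big(\beta_k^2+b_k^2/\nu_k\big).
\]
\end{prop}

\noindent{\bf Proof}
For $i\in C_k$ put $w_{ik}=C_0^{-1}\min_{B_k}P_i$ and $\alpha_{ik}=A_{ik}/w_{ik}$, so that $|\alpha_{ik}|\lesssim\beta_k$. Independently give each cell at most one mark: if $i\in C_k$ and $Y_i\in B_k$, then cell $i$ gets mark $k$ with probability $w_{ik}/P_i(Y_i)$. These probabilities add up to at most one. Let $U_k$ be the set of cells with mark $k$. Then $H$ is the conditional expectation given $Y$ of $\sum_k\sum_{i\in U_k}\alpha_{ik}(Y_i)$.

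Given the marks, the $Y_i$ are independent, and those with $i\in U_k$ are uniform on $B_k$. Permuting them within $U_k$ changes neither their conditional law nor $\Phi^C$. So if $\bar\alpha_k$ is the average of the functions $\alpha_{ik}$ over $i\in U_k$, then
\[
\ex[H\mid\Phi^C]=\ex\Big[\sum_k\sum_{i\in U_k}\bar\alpha_k(Y_i)\ \Big|\ \Phi^C\Big].
\]
Given the marks, the summands are independent and centred. The double sum therefore has second moment $\sum_k\ex|U_k|\,|\bar\alpha_k|_2^2$, where $|\cdot|_2$ is the $L_2$ norm under the uniform law on $B_k$.

Fix $k$ and drop it from the notation. The events $\{i\in U\}$ are independent with probabilities $|B|w_i$, whose sum $\nu'$ satisfies $\nu'\asymp\nu$. Put $\alpha^*=\sum_i|B|w_i\alpha_i/\nu'$. Then $|\alpha^*|\le b/\nu'$, so $\ex|U|\,|\alpha^*|_2^2\lesssim b^2/\nu$. The sum $\sum_{i\in U}(\alpha_i-\alpha^*)$ is centred and has expected squared norm $\lesssim\nu'\beta^2$. Splitting according to whether $|U|\ge\nu'/2$, we find
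\[
\ex|U|\,|\bar\alpha-\alpha^*|_2^2\lesssim\beta^2+\nu'\beta^2P(|U|<\nu'/2)\lesssim\beta^2
\]
by Chebyshev's inequality.\hfill$\Box$

\subsection{A lower bound for labelled counts}

A kernel may choose the size of its output after seeing the data, so lower bounds for a prescribed output size do not suffice. We use a convexity property of each single output probability.

\begin{prop}\label{lower}
Let $1\le d\le n$ and let $w$ be a probability vector with $1/(4d)\le w_i\le\min(4/d,3/4)$ for $i\le d$. Put $\sigma=\frac1{20}\sqrt{d/n}$. For $\eta\in\{-1,0,1\}^d$, extended by zeros, let $p_i^\eta$ be proportional to $w_ie^{\sigma\eta_i}$. For every kernel applied to $X$ there is an $\eta$ such that, under $p^\eta$, the laws of its output and of $Y$ are at distance $\gtrsim\sqrt{d/n}$.
\end{prop}

\noindent{\bf Proof}
Fix an integer $k\in[n+\sqrt n,n+3\sqrt n]$ and let $P^k_\eta$ be the mult$(k,p^\eta)$ law. For $x$ in its support, write the probability of output $x$ as $\pi_kP_\eta^k(x)h_x(\eta)$. These $k$ have total $\pi$-mass $\gtrsim1$. It thus suffices to prove, for uniformly distributed $\eta$, that
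\begin{equation}\label{goal}
\ex\sum_xP^k_\eta(x)|h_x(\eta)-1|\gtrsim\sqrt{d/n}.
\end{equation}

With $Z(\eta)=\sum_iw_ie^{\sigma\eta_i}$ we have
\[
h_x(\eta)=Z(\eta)^{k-n}\sum_{x'}c_{x'x}\,e^{\sigma\langle x'-x,\eta\rangle},\qquad c_{x'x}\ge0 .
\]
The sum is log-convex in $\eta$. On $[-1,1]^d$ we have $\partial_i^2\log Z=\sigma^2p^\eta_i(1-p^\eta_i)\gtrsim1/n$. By the inequality of the arithmetic and geometric means, with $\epsilon=c/\sqrt n$,
\[
\tfrac12\{h_x(\eta+e_i)+h_x(\eta-e_i)\}\ge(1+\epsilon)h_x(\eta)\qquad\text{whenever }\eta_i=0 .
\]

Let the coordinates in a set $U$ be uniform and fix the others. If $\bar h(b)$ is the mean of $h_x$ given that $b$ coordinates in $U$ are nonzero, then $\bar h(b+1)\ge(1+\epsilon)\bar h(b)$. This implies
\[
|\bar h(b)-1|+|\bar h(b')-1|\ge1-(1+\epsilon)^{-|b-b'|}.
\]
Taking $b$ and $b'$ independent and binomial$(|U|,2/3)$, we obtain
\begin{equation}\label{core}
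\ex|h_x(\eta)-1|\gtrsim\sqrt{|U|/n}.
\end{equation}

Now let all of $\eta$ be uniform. Given $\eta$, let $Y'$ have independent Poisson coordinates with means $kw_ie^{\sigma\eta_i}/\ex Z$, and total $N'$. Then $P^k_\eta$ is the law of $Y'$ given $\eta$ and $N'=k$. Since $P(N'=k\mid\eta)\le k^{-1/2}$, the left side of (\ref{goal}) is at least
\begin{equation}\label{post}
\sqrt k\ \ex|h_{Y'}(\eta)-1|\,\I_{[N'=k]} .
\end{equation}

Call $x$ typical if $|x_i-kw_i|\le C_1\sqrt{n/d}$ for at least half of the $i\le d$. By Markov's inequality $P_\eta^k(\text{typical})\ge\frac12$ for a large constant $C_1$. The variable $\ex[N'\mid\eta]=kZ/\ex Z$ lies in $[k/2,2k]$ and has mean $k$ and variance $\lesssim k$. Hence $P(N'=k,\ Y'\text{ typical})\gtrsim k^{-1/2}$.

Given $Y'=x$, the $\eta_i$ are independent. Up to an additive constant, the log likelihood of $\eta_i$ is $\sigma\eta_i(x_i-kw_i)+O(1)$. For typical $x$, at least $d/2$ of the posterior laws thus contain the uniform law as a mixture component of weight $c$. With probability $\gtrsim1$, the set $U$ of coordinates drawn from that component has size $\gtrsim d$. So (\ref{core}) gives $\ex[\,|h_x(\eta)-1|\mid Y'=x]\gtrsim\sqrt{d/n}$. Inserting this in (\ref{post}) proves (\ref{goal}).\hfill$\Box$

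\section{Equivalence}\label{equivalence}

\subsection{An upper bound for every grouping}

\begin{thm}\label{upper}
For all $n$, all groupings, all $a\in[0,1]$ and all $t\ge1$,
\[
\Delta_n(a)^2\lesssim\frac1{t^2}+\frac{D(t+L\sqrt t)}{n},\qquad L=1+\log\min(n,1/a).
\]
\end{thm}

\noindent{\bf Proof}
Put $d=n/T+D(t+L\sqrt t)\ge1$. We may assume that $d/n$ is below a small constant, so that $t$ is large and Section \ref{rule} applies. The small groups contain at most $d$ cells, and the number $m'$ of large groups satisfies
\begin{equation}\label{budget}
m'(t+L\sqrt t)+n/T\le d\le n .
\end{equation}
We verify (\ref{gen}) and (\ref{total}) with $\epsilon\lesssim\sqrt{d/n}$. By Jensen's inequality we may use the rates before they are averaged over the colours.

\medskip\noindent\emph{Step 1. Decomposition.}
The spectrum does not show which cell of a given group and count is raised. In the analysis we may therefore share out the rate $\chi_0(y)Q_y$ in a way that depends on $p$. For a class $C$ put
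\[
S_y=\sum_{i\in C}\theta_i\I_{[Y_i=y]},\qquad\zeta_y=\frac{Q_y}{\max(S_y,\bar a)}-1 .
\]
Give a cell $i\in C$ with count $y<z$ the share $\chi_0(y)\theta_i(1+\zeta_y)$. The total rate $R$ left unassigned is at most the sum of $Q_y\I_{[S_y<\bar a]}$ over all classes and all $y<z$.

In a small group the rate of cell $i$ minus $\theta_i$ is $u_i^0=Y_i-\theta_i$. In a large group it is $u_i^1+u_i^2+u_i^3$, where
\begin{align*}
u_i^1&=\chi_0(Y_i)\,\theta_i\,\zeta_{Y_i},\\
u_i^2&=\sum_{k:\,\theta_i\notin J_k}\chi_k(Y_i)(s_k(Y_i)-\theta_i)+\chi_\infty(Y_i)(Y_i-\theta_i),\\
u_i^3&=\sum_{k:\,\theta_i\in J_k}\chi_k(Y_i)(s_k(Y_i)-\theta_i).
\end{align*}
Each of the four vectors is zero at the remaining cells. By (\ref{parts}) it suffices to show $\|R\|_2\lesssim1$ and, for $u=u^0,\dots,u^3$,
\begin{equation}\label{need}
\sup_{|F|\le1}|\ex F(\Phi)\A u|\lesssim\sqrt d,\qquad\Big\|\sum_iu_i\Big\|_2\lesssim\sqrt{nd}.
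\end{equation}
For $u^0$ this is immediate, since the terms $\{(Y_i-\theta_i)^2-Y_i\}/\theta_i$ of $\A u^0$ are independent and centred, with variance $2$.

\medskip\noindent\emph{Step 2. Small counts.}
Condition on the colours. Fix a class $C$ and a level $y<z$, omit the index $y$, and put
\[
\lambda=\sum_{i\in C}\theta_i,\quad\omega=\tau+\lambda/T^2,\quad G=(y+1)\Phi^C_{y+1},\quad S'=S_{y+1}.
\]
Both $G$ and $S$ have mean $\gamma=\sum_{i\in C}\theta_iP_i(y)$. This class and level contribute $\chi_0(y)S\zeta$ to $\sum_iu_i^1$. They contribute $\chi_0(y)H$ to $\A u^1$, where
\[
H=(y+1)\sum_{i\in C:\,Y_i=y+1}\zeta(Y-e_i)-S\zeta(Y).
\]

If $\theta_i>3z$, then $P_i(y)\le e^{-\theta_i/5}$. So for $1\le l\le5$,
\begin{equation}\label{mom}
\sum_{i\in C}\theta_i^lP_i(y)\lesssim z^{l-1}\gamma+\lambda e^{-z/2}\lesssim z^{l-1}(\gamma+\omega).
\end{equation}
We have $\omega\ge z^2$ and $P_i(y+1)\le\theta_iP_i(y)$. Expanding fourth moments of independent sums gives
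\begin{equation}\label{fourth}
\begin{gathered}
\|G-\gamma\|_4+\|S-\gamma\|_4\lesssim\sqrt{z(\gamma+\omega)},\\
\|S'\|_4\lesssim z(\gamma+\omega),\qquad\|\tau+N_C/T^2\|_4\lesssim\omega .
\end{gathered}
\end{equation}

Define the event
\[
\Gamma=\{G\le\tau+N_C/T^2\}\ \text{ if }\gamma\le\omega/8,\qquad\Gamma=\{S\ge\gamma/2\}\ \text{ if }\gamma>\omega/8 .
\]
In the first case $\Gamma$ can fail only if $G>\omega/4$, or if $\lambda/T^2>3\omega/4$ and $N_C<\lambda/3$. Chernoff's bound applies to both events. In the second case the lower tail bound for sums of nonnegative variables gives $P(\Gamma^c)\le\exp\{-\gamma^2/(8\sum_{i\in C}\theta_i^2P_i(y))\}$, and we use (\ref{mom}). In both cases
\begin{equation}\label{bad}
P(\Gamma^c)\lesssim e^{-c\omega/z}=e^{-czL}e^{-c\lambda/(zT^2)}\lesssim\bar a^{\,20}(1+\lambda)^{-20}.
\end{equation}
The last step holds because $z$ is large and $T\le z^{24}$.

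We always have $Q\le N_C$ and $S\le\lambda$. Hence $|H|$, $|S\zeta|$ and $Q$ are $\lesssim(1+N_C+\lambda)^2/\bar a$. By (\ref{bad}) and the Cauchy--Schwarz inequality, their restrictions to $\Gamma^c$ have $L_2$ norm $\lesssim\bar a^{\,4}$.

Suppose that $\gamma\le\omega/8$ and $\Gamma$ holds. Then $Q$ vanishes at $Y$, and also at each $Y-e_i$ with $i\in C$ and $Y_i=y+1$. So $H=S-G$ and $S\zeta=-S$.

Suppose that $\gamma>\omega/8$ and $\Gamma$ holds. Then $S\ge\gamma/2\ge1$ and
\[
|S\zeta|=|Q-S|\le|G-S|+\tau+N_C/T^2 .
\]
Passing to $Y-e_i$ changes $Q$ by at most $z$ and raises $S$ by $\theta_i$. So it changes $\zeta$ by $\lesssim z/\gamma+G\theta_i/\gamma^2$, and
\[
|H|\lesssim|G-S|\,\frac{|G-S|+\tau+N_C/T^2}{\gamma}+\frac{zG}{\gamma}+\frac{zGS'}{\gamma^2}.
\]
By (\ref{fourth}) the right side has $L_2$ norm $\lesssim\sqrt{z\omega}+z^2$.

In all cases we have shown
\[
\|H\|_2\lesssim z\sqrt\omega,\qquad\|S\zeta\|_2\lesssim\omega+\sqrt{z\gamma}.
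\]
There are $z$ levels, and different classes give independent centred contributions to $\A u^1$. Since $z^6\lesssim\sqrt t$, (\ref{budget}) yields
\[
\ex(\A u^1)^2\lesssim z^4(m'z^2L+n/T^2)\lesssim d .
\]
The $\gamma$'s of all classes and levels add up to at most $n$. Therefore
\[
\Big\|\sum_iu^1_i\Big\|_2\lesssim z(m'z^2L+n/T^2)+\sqrt{m'z^2n}\lesssim\sqrt{nd}.
\]
This proves (\ref{need}) for $u^1$.

If $a\ge1/n$, then $\Phi_y^C>0$ forces $S\ge\bar a$, so $R=0$. Otherwise $\bar a=1/n$. Each of the $2m'z\lesssim n$ terms of $R$ vanishes on its event $\Gamma$, and so has norm $\lesssim n^{-4}$. Thus $\|R\|_2\lesssim1$.

\medskip\noindent\emph{Step 3. A reduction for larger counts.}
We treat the two colours separately. Let $u$ be $u^2$ or $u^3$, restricted to the classes of one colour. Let $\F$ be generated by all colours and by the counts outside these classes. Let $\G$ be generated by $\F$ and the spectra of these classes. Given $\F$, the functions $s_k$ are fixed and $u_i$ is a function of $Y_i$ alone. We claim that (\ref{need}) follows from
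\begin{equation}\label{need2}
\ex\big(\ex[\A u\mid\G]\big)^2\lesssim d .
\end{equation}

The first bound in (\ref{need}) follows because $\Phi$ is $\G$-measurable. For the second, (\ref{parts}) gives
\[
\ex\Big[\sum_iu_i\Bigm|\F\Big]=\ex\big[(N-\ex[N\mid\F])\,\ex[\A u\mid\G]\bigm|\F\big].
\]
By the conditional Cauchy--Schwarz inequality this has second moment $\lesssim nd$. By (\ref{sk}) we have $|u_i|\lesssim T^{1/96}\sqrt{Y_i}+|Y_i-\theta_i|$. So the conditional variance of $\sum_iu_i$ is $\lesssim nt$, and $t\le d$ if there is any large group. This proves the claim.

\medskip\noindent\emph{Step 4. The vector $u^2$.}
Put $Z_i(y)=1+|y-\theta_i|/\sqrt y$. For $l=1,2,3$ and $y\ge3$ we have $(y/\theta_i)^lP_i(y)\lesssim P_i(y-l)$. Every moment of $|Y_i-\theta_i|/\sqrt{Y_i+1}$ is bounded uniformly in $\theta_i$, as is seen by splitting at $Y_i=\theta_i/2$. Hence
\begin{equation}\label{Zmom}
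\ex(1+Y_i/\theta_i)^2\,Y_i\,Z_i(Y_i)^{104}\,\I_{[Y_i\ge3]}\lesssim\theta_i .
\end{equation}
If $y\in B_k$ and $\theta_i\notin J_k$, then $\Lambda_k\le|\theta_i-y_k|/\sqrt{y_k}\lesssim Z_i(y)$. By the definition of $\Lambda_k$ this gives
\begin{equation}\label{far}
1\lesssim Z_i(y)^{96}\,y/T .
\end{equation}
The same inequality holds trivially for $y>y_{k_*}$.

At $Y_i=y$, the $i$th term of $\A u$ is
\[
\frac{y-\theta_i}{\theta_i}\,u_i(y-1)+\{u_i(y-1)-u_i(y)\}.
\]
It vanishes outside the two situations just described. By (\ref{sk}) and $h_k\asymp\sqrt{y_k}/\Lambda_k^2$, we have $|u_i(y-1)|\lesssim Z_i\sqrt y$ and $|u_i(y-1)-u_i(y)|\lesssim Z_i^3$. So the term is $\lesssim(1+y/\theta_i)Z_i^3$ in absolute value. By (\ref{far}) and (\ref{Zmom}) its second moment is $\lesssim\theta_i/T$. Given $\F$ the terms are independent and centred. Thus $\ex(\A u)^2\lesssim n/T$, which proves (\ref{need2}).

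For the next step, let $\psi_{jk}$ be the expected number of cells in group $j$ with $\theta_i\notin J_k$ and $Y_i\in B_k$. The same inequalities give
\begin{equation}\label{psi}
\sum_{j,k}\Lambda_k^8\,\psi_{jk}\lesssim n/T .
\end{equation}

\medskip\noindent\emph{Step 5. The vector $u^3$.}
Write $\nabla g(y)=g(y-1)-g(y)$. Given $\F$, a class $C$ in group $j$ contributes to $\A u$ the variable $H$ of Proposition \ref{exch}, with
\[
C_k=\{i\in C:\theta_i\in J_k\},\qquad A_{ik}=\nabla[\chi_kP_i\,(s_k-\theta_i)].
\]
These functions vanish off $B_k$ and sum to zero.

Fix $k$ and write $\Lambda,h,\nu,s$ for $\Lambda_k,h_k,\nu_k,s_k$. For $\theta\in J_k$ and $y\in B_k$,
\[
|P_\theta(y-1)/P_\theta(y)-1|=|y-\theta|/\theta\lesssim\Lambda/\sqrt{y_k}\asymp(\Lambda h)^{-1}.
\]
So $P_\theta$ varies by a bounded factor over $B_k$. By (\ref{sk}) the proposition applies with $\beta_k\lesssim\Lambda^3$. In particular $b_k\lesssim\Lambda^3\nu$. We need a second bound on $b_k$, which uses the choice of $s$.

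We have $\nabla^rP_\theta=\partial_\theta^rP_\theta$. For complex $v$ with $|v|=\sqrt{y_k}/\Lambda$,
\[
|P_{\theta+v}(y)|/P_\theta(y)=|e^{-v}(1+v/\theta)^y|\le\exp\Big\{\frac{|y-\theta||v|}{\theta}+\frac{y|v|^2}{2\theta^2}\Big\}\lesssim1 .
\]
Cauchy's estimate now gives $|\nabla^rP_\theta|\lesssim(\Lambda h)^{-r}P_\theta$ on $B_k$.

Put $f=\sum_{i\in C_k}P_i$ and $g=f-\hat f$. Let $\xi$ be the maximum distance between the block sums of $f$ and the numbers observed in the twin. Since $f$ is a candidate for $\hat f$, the block sums of $g$ are at most $2\xi$ in absolute value. Hence $f+\hat f\lesssim(\nu+\xi)/h$ on $B_k$, and there
\[
h^r|\nabla^rg|\lesssim\delta,\qquad\text{where }\delta=(\xi+\Lambda^{-r}\nu)/h .
\]
It follows that, for differences formed within $B_k$,
\begin{equation}\label{interp}
h^l|\nabla^lg|\lesssim\delta,\qquad l=0,1,2 .
\end{equation}
Indeed, by Newton's formula $g$ is a polynomial of degree less than $r$ plus a remainder satisfying (\ref{interp}). The block sums of this polynomial are $O(h\delta)$. Its partial sums thus form a polynomial of degree at most $r$ that is $O(h\delta)$ at $r+1$ points with spacing $h$. Lagrange interpolation gives (\ref{interp}).

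We have $\theta_iP_i(y)=(y+1)P_i(y+1)$ and $\hat f(y)s(y)=(y+1)\hat f(y+1)$. Therefore
\[
\sum_{i\in C_k}P_i(y)(s(y)-\theta_i)=g(y)(s(y)-y-1)+(y+1)\nabla g(y+1).
\]
By (\ref{sk}) and (\ref{interp}), on $[y_{k-1},y_{k+1}]$ this function is $O(\delta y_k/h)$ and its differences are $O(\delta y_k/h^2)$. As $|\nabla\chi_k|\lesssim1/h$ and $y_k/h^2\asymp\Lambda^4$, we obtain $b_k\lesssim\Lambda^4(\xi+\Lambda^{-r}\nu)$. Since $\Lambda^{8-2r}=y_k/T$, the two bounds on $b_k$ combine to
\begin{equation}\label{bk}
\beta_k^2+b_k^2/\nu\lesssim\Lambda^8\{1+\min(\xi^2/\nu,\nu)\}+y_k\nu/T .
\end{equation}

It remains to average over $\F$. Put $\bar\nu=\ex\nu$, and note that $\var\nu\le\bar\nu$. We have $\xi\le\xi_0+\xi_1$. Here $\xi_1$ counts the cells of the group with $\theta_i\notin J_k$ and $Y_i\in B_k$, and $\xi_0$ is the maximum over the blocks $B$ of
\[
\Big|\sum_{i\text{ in group }j,\ \theta_i\in J_k}\big\{\I_{[i\notin C,\,Y_i\in B]}-\I_{[i\in C]}P_i(B)\big\}\Big| .
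\]
The summands are independent and centred, so $\ex\xi_0^2\le2\bar\nu$. Using $\min(\xi_1^2/\nu,\nu)\le\xi_1$ and Chebyshev's inequality, we get
\[
\ex\min(\xi^2/\nu,\nu)\lesssim\ex\xi_0^2/\bar\nu+\bar\nu P(\nu<\bar\nu/2)+\ex\xi_1\lesssim1+\psi_{jk}.
\]
The windows have bounded overlap, so the sum of $y_k\bar\nu$ over all windows and groups is $\lesssim n$.

Given $\F$, the classes are independent and their contributions are centred. Proposition \ref{exch}, with (\ref{bk}), (\ref{windows}) and (\ref{psi}), thus bounds the left side of (\ref{need2}) by a constant times $m't+n/T\le d$. Proposition \ref{depois} completes the proof.\hfill$\Box$

\subsection{Expected counts bounded away from zero}

The condition $m/n\to0$ is among the assumptions under which Van Es, Klaassen and Mnatsakanov (2002, Theorem 5.1) prove consistency of the grouped cells estimator. On $\Theta_a$ with $a>0$ it characterizes equivalence, with no smoothness assumption on $p$.

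\begin{thm}\label{positive}
Fix $a\in(0,1]$ and assume $aM\le n/2$. Then $\Delta_n(a)\to0$ if and only if $m/n\to0$.
\end{thm}

\noindent{\bf Proof}
Here $L$ is bounded and $D(t)\le mt$. For $m\le n$, Theorem \ref{upper} with $t=(n/m)^{1/3}$ gives $\Delta_n(a)=O((m/n)^{1/3})$.

For the converse we show, allowing $a=0$ as well, that
\begin{equation}\label{groups}
\Delta_n(a)\gtrsim\sqrt{\min(m,n)/n}\qquad\text{if }\min(m,n)\ge8 .
\end{equation}
Choose $d=\lceil\min(m,n)/2\rceil$ groups of size at most $2M/m$. Give every group $j$ the mass $3aM_j/(2n)$. Divide the remaining mass, which is at least $1/4$, equally among the chosen groups. These group masses form a vector $w$ as in Proposition \ref{lower}. Spread each perturbed group mass uniformly over its group. Since $e^{2\sigma}<3/2$, the resulting vectors lie in $\Theta_a$. In this submodel the group totals are sufficient, and they are functions of the spectrum. So Proposition \ref{lower} gives (\ref{groups}).\hfill$\Box$

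\subsection{Arbitrary cell probabilities}

For equal group sizes and $M/n$ bounded away from zero, the condition below reduces to $m\log m/n\to0$. This condition also occurs in the consistency theorem of Van Es and Kolios (2002), where it serves to justify Poissonization of one estimator.

\begin{thm}\label{main}
For every sequence of groupings, $\Delta_n(0)\to0$ if and only if
\[
\frac1n\sum_{j=1}^m\min(M_j,\log n)\to0 .
\]
\end{thm}

\noindent{\bf Proof}
For fixed $t\ge1$ and $n\ge3$ we have $D(t+L\sqrt t)\le3tD(\log n)$. If $D(\log n)=o(n)$, Theorem \ref{upper} gives $\limsup\Delta_n(0)\lesssim1/t$ for every $t$. This proves sufficiency.

Suppose that $\Delta_n(0)\to0$ while, along a subsequence, $D(\log n)/n$ stays away from zero. By (\ref{groups}) we have $m=o(n)$. Along the subsequence we can choose integers
\[
0\le l_j\le\min(M_j,\tfrac18\log n)
\]
whose sum $d$ satisfies $n/d\to\theta\in(0,\infty)$. Groups with $l_j=0$ get no mass and are ignored from now on.

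We draw $p$ at random. Independently for each $j$, let $v_j=l_j$ with probability $1-n^{-1/8}$, and otherwise let $v_j$ be uniform on $\{1,\dots,l_j\}$. Spread the mass $l_j/d$ uniformly over the first $v_j$ cells of group $j$. Let $V_j$ be the number of occupied cells in group $j$, or $1$ if there are none, and put $V=\sum_jV_j$. Under both sampling schemes $V_j\le v_j$.

Apply to $\Phi(X)$ a kernel whose error tends to zero uniformly in $p$. Let $V_j'$ and $V'$ be computed from its output. Then
\begin{equation}\label{safe}
P(V_j'\le v_j\text{ for all }j)\to1 .
\end{equation}

We first show that the kernel can hardly increase $V$. The law of the group totals does not depend on $v=(v_j)$, so the $v_j$ are independent given $\Phi(X)$. If group $j$ has total $n_j\ge1$, the likelihood of $v_j$ is proportional to
\[
v_j(v_j-1)\cdots(v_j-V_j+1)\,v_j^{-n_j}.
\]
This never exceeds $V_j^{V_j-n_j}$. At $v_j=V_j$ it equals $V_j!\,V_j^{-n_j}\ge e^{-l_j}V_j^{V_j-n_j}$. If $n_j=0$, the likelihood is constant. In either case
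\[
P\big(v_j=V_j(X)\mid\Phi(X)\big)\ge n^{-1/8}l_j^{-1}e^{-l_j}\ge n^{-1/4}/\log n .
\]

If $V'>V(X)+n^{2/5}$ and all $V_j'\le l_j$, then $V_j'>V_j(X)$ in at least $n^{2/5}/\log n$ groups. Given $\Phi(X)$, the output is independent of $v$. So the conditional probability that none of these groups has $v_j=V_j(X)$ is at most $\exp(-n^{3/20}/\log^2n)$. With (\ref{safe}) this yields
\begin{equation}\label{noincrease}
P\big(V'>V(X)+n^{2/5}\big)\to0 .
\end{equation}

Next we compare $V(X)$ with $V(Y)$. We use the coupling of Van Es, Klaassen and Mnatsakanov (2002): $X$ and $Y$ count the first $n$ and the first $N$ terms of one sequence of observations, with $N$ independent of this sequence and of $v$. Given $v$ and the first $s$ observations, the next one raises $V$ by one with probability $R_s$, the mass of the unoccupied cells in occupied groups. Otherwise $V$ does not change.

The groups with $v_j\ne l_j$ have expected total mass at most $n^{-1/8}$. The unoccupied groups have expected total mass $\sum_j(l_j/d)(1-l_j/d)^s\le m/s$. Each cell of mass $1/d$ is unoccupied with probability $(1-1/d)^s$, and these events are negatively correlated. Hence $\ex|R_s-e^{-\theta}|\to0$, uniformly in $|s-n|\le n^{2/3}$. Summing between $n$ and $N$, where the martingale part is $O_P(n^{1/4})$, we find
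\begin{equation}\label{shift}
V(Y)-V(X)=e^{-\theta}(N-n)+o_P(\sqrt n).
\end{equation}

Put $b=\ex[V(X)\mid v]$. Changing one observation changes $V$ by at most one, so $\ex(V(X)-b)^2\le n$ by the Efron--Stein inequality. Along a further subsequence, $(V(X)-b)/\sqrt n$ converges in law to some $\xi$ of finite variance. By (\ref{shift}), $(V(Y)-b)/\sqrt n$ converges in law to $\xi+e^{-\theta}Z$, with $Z$ standard normal and independent of $\xi$. The error of the kernel vanishes, so $(V'-b)/\sqrt n$ has the same limit.

By (\ref{noincrease}), $\xi+e^{-\theta}Z$ is stochastically no larger than $\xi$. The two have equal means and hence equal laws. This is impossible, since their variances differ.\hfill$\Box$

\subsection{The rate}

\begin{thm}\label{rate}
Let $\kappa$ solve $\kappa^2D(\kappa)=n$. If $n$ exceeds an absolute constant and $\kappa\ge(\log n)^2$, then
\[
\frac1{\kappa(\log n)^{1/6}}\lesssim\Delta_n(0)\lesssim\frac1\kappa .
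\]
\end{thm}

If all groups have at least $(n/m)^{1/3}$ cells, then $1/\kappa=(m/n)^{1/3}$. For one group, $1/\kappa=\min(n^{-1/3},\sqrt{M/n})$.

\medskip

\noindent{\bf Proof}
The upper bound is Theorem \ref{upper} with $t=\kappa$, since $L\le2\sqrt\kappa$.

For the lower bound, fix a small constant $c_1$. Let $l$ be the largest integer with $l^2D(l)\le c_1n/\log n$, and put $d=D(l)$. Then $2\le l\le\kappa$ and $2\le d\le n$. By maximality $l^2d\gtrsim\kappa^2D(\kappa)/\log n$. Also $l\le\kappa d/D(\kappa)$, because $D(t)/t$ is nonincreasing. Together these give
\[
d\gtrsim D(\kappa)(\log n)^{-1/3}=n\kappa^{-2}(\log n)^{-1/3}.
\]

For $i\le\min(M_j,l)$, give the $i$th cell of group $j$ a weight proportional to $1+i/l$. Give all other cells weight zero. The resulting vector $w$ is as in Proposition \ref{lower}. Under every $p^\eta$ the positive expected counts are of order $n/d$. Within a group they increase by steps
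\[
\gtrsim n/(dl)\ge\sqrt{n/d}\,\sqrt{\log n/c_1}.
\]
For small $c_1$, Bernstein's inequality shows that the counts of these cells are positive and increasing in every group, except with probability $1/n$. This holds under both sampling schemes. Outside the exceptional event the spectrum determines the labelled counts. Proposition \ref{lower} therefore gives $\Delta_n(0)\ge c\sqrt{d/n}-2/n$, which completes the proof.\hfill$\Box$

\section{Discussion}\label{discussion}

Theorems \ref{positive} and \ref{main} show that the logarithm is the price of cells whose probability may be zero or nearly so. For $n/M$ bounded away from zero and infinity and equal groups of size $k$, Poissonization is allowed on $\Theta_a$ as soon as $k\to\infty$. On the whole simplex it is allowed exactly when $k/\log n\to\infty$.

Convergence of the structural distribution function does not remove the obstruction. If $n/M$ has a positive finite limit and all groups have at most $\frac18\log n$ cells, we may take $l_j=M_j$ in the proof of Theorem \ref{main}. Then $Mp_i=1$ outside a vanishing fraction of the cells, so $F_M$ converges to the point mass at one, and still equivalence fails. This does not conflict with the consistency results of Van Es, Klaassen and Mnatsakanov (2002), since a particular estimator can have the same limit in two experiments that are not equivalent.

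Our positive results need no ordering of the cells and no similarity of probabilities within a group, and the bound for large groups does not involve $M$. They therefore apply to words grouped by part of speech, or species grouped by genus. The constants in Section \ref{rule} were chosen for ease of proof and are not meant for computation.

We have not closed the gap $(\log n)^{1/6}$ in Theorem \ref{rate}, nor found the exact order of $\Delta_n(0)$ when $\kappa<(\log n)^2$. If $a=a_n$ tends to zero slowly, Theorem \ref{upper} shows that $D(\log(1/a_n))=o(n)$ is sufficient for equivalence. We have not proved that it is necessary.

\section*{References}

\begin{description}

\item Acharya, J., Das, H., Jafarpour, A., Orlitsky, A. and A.T. Suresh (2013), Tight bounds for universal compression of large alphabets, {\em Proc. IEEE Int. Symp. Inform. Theory}.

\item Axelrod, B., Garg, S., Sharan, V. and G. Valiant (2020), Sample amplification: increasing dataset size even when learning is impossible, {\em Proc. ICML}, arXiv:1904.12053.

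\item Axelrod, B., Garg, S., Han, Y., Sharan, V. and G. Valiant (2022), On the statistical complexity of sample amplification, arXiv:2201.04315.

\item Chen, L.H.Y. (1975), Poisson approximation for dependent trials, {\em Ann. Probab.}, 3, 534--545.

\item Van Es, B., Klaassen, C.A.J. and R.M. Mnatsakanov (2002), Estimating the structural distribution function of cell probabilities, arXiv:math/0210425.

\item Van Es, B. and S. Kolios (2002), Estimating a structural distribution function by grouping, arXiv:math/0203080.

\item Good, I.J. (1953), The population frequencies of species and the estimation of population parameters, {\em Biometrika}, 40, 237--264.

\item Greenshtein, E. and Y. Ritov (2009), Asymptotic efficiency of simple decisions for the compound decision problem, {\em IMS Lecture Notes Monogr. Ser.}, 57, 266--275.

\item Han, Y., Niles-Weed, J., Shen, Y. and Y. Wu (2025), Besting Good--Turing: optimality of non-parametric maximum likelihood for distribution estimation, arXiv:2509.07355.

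\item Khmaladze, E.V. (1988), The statistical analysis of a large number of rare events, Report MS-R8804, CWI, Amsterdam.

\item Klaassen, C.A.J. and R.M. Mnatsakanov (2000), Consistent estimation of the structural distribution function, {\em Scand. J. Statist.}, 27, 733--746.

\item Le Cam, L. (1974), On the information contained in additional observations, {\em Ann. Statist.}, 2, 630--649.

\item Low, M.G. and H.H. Zhou (2007), A complement to Le Cam's theorem, {\em Ann. Statist.}, 35, 1146--1165.

\item Mammen, E. (1986), The statistical information contained in additional observations, {\em Ann. Statist.}, 14, 665--678.

\item Nummelin, E. (1978), A splitting technique for Harris recurrent Markov chains, {\em Z. Wahrsch. Verw. Gebiete}, 43, 309--318.

\item Orlitsky, A. and A.T. Suresh (2015), Competitive distribution estimation: why is Good--Turing good, {\em Adv. Neural Inform. Process. Syst.}, 28.

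\item Robbins, H. (1956), An empirical Bayes approach to statistics, {\em Proc. Third Berkeley Symp. Math. Statist. Probab.}, 1, 157--163.

\item Wiklund, T. (2020), Information in additional observations of a non-parametric experiment that is not estimable, arXiv:2007.09691.

\end{description}

\end{document}
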